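\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbf{P}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\D}{\mathbf{D}_3}
\newcommand{\Dh}{\widehat{\mathbf{D}}_3}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Persistence of the Lasso with heavier tails\\[4pt]
\large An elementary proof via first absolute moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oliveira and Thompson showed that least squares with an empirically weighted
$\ell_1$ constraint is persistent under a small-ball condition and finitely many
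moments. We give a short, self-contained proof of their theorem, with explicit
constants. The idea is to bound the empirical first absolute moment of a linear
form from below, instead of its second moment. A single symmetrization then
controls both the design and the noise. No localization, VC theory, sparse
approximation or concentration inequality for suprema is used. We also show that
two corrections to the published statement are unavoidable. The main one is that
the constant in the risk bound must depend on the small-ball parameters, as it
does in the original proof.
\end{abstract}

\section{Introduction}

A basic stochastic program in Statistics is to predict a response $y\in\re$
linearly from covariates $\bx\in\re^d$. If $\Pn$ is the law of $(\bx,y)$, one
wants to minimize the risk
\[
f(x):=\Pn\,(y-\ip{\bx}{x})^2
\]
over an $\ell_1$ ball, with each coordinate weighted by the scale of the
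corresponding covariate.

\paragraph{Sample average approximation.}
Given $N$ independent observations, one replaces $\Pn$ by the empirical measure
$\Ph$, in the risk as well as in the weights. The result is a version of the
Lasso \cite{tibshirani} whose feasible set is random. Two questions arise.
\begin{enumerate}
\item Does the estimator satisfy the population constraint, up to a small
enlargement?
\item Is its risk close to the best one available under that constraint?
\end{enumerate}
The second property is what Greenshtein and Ritov \cite{GR} call
\emph{persistence}. Bartlett, Mendelson and Neeman \cite{BMN} proved
nonasymptotic persistence bounds for subexponential covariates. Oliveira and
Thompson \cite[Theorem 3]{OT2} answered both questions assuming only $q\ge9$
moments and a small-ball condition. For a ball of radius $R$ and a noise level
$\sigma$, their excess risk is of order
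\[
\sigma R\sqrt{\frac{\ln(d/\delta)}{N}}+R^2\,\frac{\ln(d/\delta)}{N}
\]
with probability $1-\delta$. This is the theorem we reprove. The portfolio
application in \cite{OT2} is a separate result and is not treated here.

\subsection{Our contribution}

The main difficulty is to bound $\Ph\ip{\bx}{v}^2$ from below, uniformly in $v$.
In \cite{OT2} this takes two steps. Sparse vectors are handled by a theorem of
Lecu\'e and Mendelson \cite{LM}, which rests on VC theory and Dudley's entropy
estimates. The bound is then extended to all vectors by Oliveira's transfer
principle \cite{oliveira}, which rests on Maurey's empirical method. The noise is
treated separately by Panchenko's inequality \cite{panchenko}. Finally, the
estimates are assembled by a localization result from \cite{OT1}.

Our proof needs none of these four results. The small-ball condition bounds
$(\Pn\ip{\bx}{v}^2)^{1/2}$ by a multiple of $\Pn|\ip{\bx}{v}|$, while
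$\Ph|\ip{\bx}{v}|\le(\Ph\ip{\bx}{v}^2)^{1/2}$ always holds. It is therefore
enough to compare $\Pn|\ip{\bx}{v}|$ with $\Ph|\ip{\bx}{v}|$. This has two
advantages. The difference is homogeneous of degree one in $v$, so random weights
can be absorbed by rescaling $v$. Moreover, after symmetrization the absolute
values can simply be dropped, which leaves a maximum of $d$ self-normalized sums
of random signs. The noise term is the same problem without the absolute values,
so one lemma (Lemma \ref{lem:sym}) covers both. What remains is a scalar Chernoff
bound for the weights and the expansion of a square.

\subsection{Relation to earlier work}

Several steps are kept from \cite{OT2}: the division into four events, the lower
tail bound for the weights, the reduction of their upper tail to one scalar
variable, the use of H\"older's inequality on the noise, and the comparison with
a shrunken population minimizer. Normalizing by a symmetric function of two
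samples, and then integrating out one sample by Jensen's inequality, is
Panchenko's idea \cite{panchenko}. The removal of absolute values is an easy case
of the contraction principle \cite[Theorem 4.12]{LT}. Lemma \ref{lem:scalar}(b)
is an inequality of Fuk--Nagaev type \cite{FN}. We prove everything that we use.

\begin{remark}
Small-ball conditions, their link with $L^1$--$L^2$ equivalence and their use in
least squares are developed in \cite{KM,mendelson}. Contraction has been applied
to absolute values of linear forms before, for instance in \cite{PV} for Gaussian
vectors. Van de Geer and Muro \cite{GM} bound quadratic forms over $\ell_1$ balls
directly by Rademacher averages when the covariates have about $\ln d$ moments.
For normalized designs with fewer moments they turn to the transfer principle.
More recently, Voltarelli and Oliveira \cite{VO} used self-normalization to study
a different problem, inference with the debiased Lasso. What is new here, to our
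knowledge, is the combination of first absolute moments with coordinatewise
two-sample normalization, which makes the passage through sparse vectors
unnecessary.
\end{remark}

\subsection{Organization}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:lasso} contains the
theorem and its complete proof. The Appendix, which the proof does not use, gives
the counterexamples behind the corrections described in Remark \ref{rem:compare}.

\section{Preliminaries}\label{sec:prelim}

We write $v[\ell]$ for the coordinates of $v\in\re^d$ and $e_1,\dots,e_d$ for the
canonical basis. Also, $a_+:=\max\{a,0\}$ and $a\wedge b:=\min\{a,b\}$. The
covariates $\bx$ and the response $y$ are viewed as functions on
$\Xi:=\re^d\times\re$. The sample $\xi_1,\dots,\xi_N\in\Xi$ is i.i.d.\ with law
$\Pn$, and for a function $g$ on $\Xi$ we set
\[
\Pn g:=\int g\,d\Pn,\qquad \Ph g:=\frac1N\sum_{k=1}^Ng(\xi_k).
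\]
The symbols $\prob$ and $\esp$ refer to the sample and any auxiliary randomness.
The empirical risk is $\widehat F(x):=\Ph(y-\ip{\bx}{x})^2$. Finally, $\D$ and
$\Dh$ are the diagonal $d\times d$ matrices with entries
\[
\D[\ell,\ell]:=(\Pn|\bx[\ell]|^3)^{1/3},\qquad
\Dh[\ell,\ell]:=(\Ph|\bx[\ell]|^3)^{1/3}.
\]

\section{Persistence of least squares under a Lasso-type constraint}
\label{sec:lasso}

\begin{theorem}[Oliveira--Thompson, with explicit constants]\label{thm:main}
Let $(\bx,y)$ have finite moments of order $q\ge9$. Suppose that, for some
$C,u>0$ and $p\in(0,1]$,
\begin{align}
\Pn\big\{|\ip{\bx}{v}|>u\,(\Pn\ip{\bx}{v}^2)^{1/2}\big\}&\ge p
&&\text{whenever }\Pn\ip{\bx}{v}^2>0,\label{eq:sb}\\
(\Pn|\bx[\ell]|^q)^{1/q}&\le C\,(\Pn|\bx[\ell]|^3)^{1/3}
&&\text{for }1\le\ell\le d.\label{eq:mom}
\end{align}
Fix $R>0$, $\delta\in(0,1)$ and any $C_0\ge4C^3\sqrt q$. Put
$L:=\max\{\ln(d/\delta),\ln2\}$ and assume
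\begin{equation}\label{eq:N}
N\ge(1/\delta)^{\frac1{(q/6)-1}},\qquad \alpha:=C_0\sqrt{L/N}\le\tfrac12 .
\end{equation}
Fix $x_*\in\argmin\{f(x):\|\D x\|_1\le(1+\alpha)R\}$, and set
$\epsilon:=y-\ip{\bx}{x_*}$ and $\sigma:=[(\Pn+\Ph)\epsilon^6]^{1/6}$. Then, with
probability at least $1-\delta$, every
\[
\widehat x\in\argmin\{\widehat F(x):\|\Dh x\|_1\le R\}
\]
satisfies
\begin{align}
\|\D\widehat x\|_1&\le(1+\alpha)R,\label{eq:feas}\\
f(\widehat x)-f(x_*)&\le C_1\Big\{\sigma R\sqrt{\frac LN}+R^2\,\frac LN\Big\},
\label{eq:opt}
\end{align}
where $C_1:=116\,C_0^2/(up)^2$.
\end{theorem}

\begin{remark}[Comparison with the published statement]\label{rem:compare}
The estimator, the distributional assumptions and the rate are those of
\cite[Theorem 3]{OT2}. (In \eqref{eq:sb} we exempt the directions, such as $v=0$,
in which the strict inequality cannot hold.) Our $C_0$, and hence the required
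sample size, does not depend on $u$ and $p$, which is a small gain. We make two
corrections.
\begin{enumerate}
\item In \cite{OT2}, $C_1$ is said to depend only on $C$ and $q$, although the
constant produced by the proof there also depends on $u$ and $p$. Proposition
\ref{prop:C1} shows that the statement is false without this dependence.
\item Our $L$ equals the $\ln(d/\delta)$ of \cite{OT2} unless $d=1$ and
$\delta>1/2$. Proposition \ref{prop:L} shows that in this corner the statement
with $\ln(d/\delta)$ is false.
\end{enumerate}
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We use two probabilistic lemmas, both proved in \S\ref{sub:lemmas}.

\begin{lemma}[Self-normalized deviations]\label{lem:sym}
Let $g:\Xi\to\re^d$ have square integrable coordinates, let $\varphi:\re\to\re$
be the identity or the absolute value, and let $s>0$. With probability at least
$1-\sqrt2\,d\,e^{-Ns^2/16}$,
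\[
\forall v\in\re^d:\quad(\Pn-\Ph)\varphi(\ip gv)\le
s\sum_{\ell=1}^d\big[(\Pn+\Ph)g[\ell]^2\big]^{1/2}\,|v[\ell]|.
\]
\end{lemma}

\begin{lemma}[Scalar tails]\label{lem:scalar}
Let $Z\ge0$ satisfy $\Pn Z=1$ and $(\Pn Z^r)^{1/r}\le K$ with $r\ge3$, and let
$t>0$.
\begin{enumerate}
\item[\rm(a)] $\prob\{\Ph Z<1-K\sqrt{2t/N}\}\le e^{-t}$.
\item[\rm(b)] If $t\le(r/2)\ln N$, then
$\prob\{\Ph Z>1+3K\sqrt{rt/N}\}\le e^{-t}+N^{1-r/2}/8$.
\end{enumerate}
\end{lemma}

Covariates that vanish almost surely play no role, so we delete them, keeping $L$
unchanged. If none is left there is nothing to prove. Otherwise $C\ge1$, so
$\alpha\ge12C^3\sqrt{L/N}$ and $N\ge8$. With $\kappa:=1/(up)$, condition
\eqref{eq:sb} gives
\begin{equation}\label{eq:L1L2}
\forall v\in\re^d:\quad(\Pn\ip{\bx}{v}^2)^{1/2}\le\kappa\,\Pn|\ip{\bx}{v}|,
\end{equation}
and in particular $\kappa\ge1$. Write $\rho(v):=\|\D v\|_1+\|\Dh v\|_1$ and
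consider the events
\begin{align*}
\mathsf{Abs}&:=\{\forall v:\ (\Pn-\Ph)|\ip{\bx}{v}|\le\alpha\rho(v)\},\\
\mathsf{Grad}&:=\{\forall v:\ |(\Pn-\Ph)\,\epsilon\ip{\bx}{v}|
  \le\alpha\sigma\rho(v)\},\\
\mathsf{Diag}&:=\{\forall v:\ \|\D v\|_1\le(1+\alpha)\|\Dh v\|_1\},\\
\mathsf{Norm}&:=\{\|\Dh x_*\|_1\le(1+\alpha)^2R\}.
\end{align*}

\paragraph{Step 1: each event fails with probability at most $\delta/4$.}
For $\mathsf{Abs}$ and $\mathsf{Grad}$, apply Lemma \ref{lem:sym} with $s=\alpha$
to $(g,\varphi)=(\bx,|\cdot|)$ and to $(g,\varphi)=(\epsilon\bx,\mathrm{id})$,
using both $v$ and $-v$ in the second case. By H\"older's inequality, the
$\ell$th weight in the lemma is at most $\D[\ell,\ell]+\Dh[\ell,\ell]$ in the
first case. In the second it is at most
\[
\sigma\,[(\Pn+\Ph)|\bx[\ell]|^3]^{1/3}\le\sigma\,(\D[\ell,\ell]+\Dh[\ell,\ell]).
\]
Each failure probability is at most $\sqrt2\,d\,e^{-9L}\le\delta/4$.

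Next let $Z_\ell:=|\bx[\ell]|^3/\Pn|\bx[\ell]|^3$, so that
$\Dh[\ell,\ell]=(\Ph Z_\ell)^{1/3}\,\D[\ell,\ell]$. By \eqref{eq:mom}, Lemma
\ref{lem:scalar} applies with $r=q/3$ and $K=C^3$ to every convex combination of
the $Z_\ell$. Part (a) with $t=3L$ shows that, outside probability
$de^{-3L}\le\delta/4$, we have $\Ph Z_\ell\ge1-\alpha/2\ge(1+\alpha)^{-1}$ for
all $\ell$. This implies $\mathsf{Diag}$.

For $\mathsf{Norm}$ we may assume $x_*\ne0$. Put
$\pi_\ell:=|(\D x_*)[\ell]|/\|\D x_*\|_1$ and $Z:=\sum_\ell\pi_\ell Z_\ell$. By
concavity,
\[
\|\Dh x_*\|_1=\|\D x_*\|_1\sum_\ell\pi_\ell(\Ph Z_\ell)^{1/3}
\le(1+\alpha)R\,(\Ph Z)^{1/3}.
\]
The first condition in \eqref{eq:N} reads $N^{1-r/2}\le\delta$. As $N\ge8$, it
allows us to take $t=\ln(8/\delta)\le4L$ in part (b). Thus
$\Ph Z\le1+C^3\sqrt{12qL/N}\le1+\alpha$ outside probability $\delta/4$.

\paragraph{Step 2: the four events imply \eqref{eq:feas} and \eqref{eq:opt}.}
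Inequality \eqref{eq:feas} is immediate from $\mathsf{Diag}$. Together with
$\mathsf{Norm}$, it shows that $h:=\widehat x-x_*$ satisfies
\[
\rho(h)\le2(1+\alpha)R+R+(1+\alpha)^2R\le7R.
\]
It also shows that $\widehat x$ lies in the convex set over which $x_*$ minimizes
$f$. Hence the derivative $G:=-2\Pn\epsilon\ip{\bx}{h}$ of $f$ at $x_*$ in the
direction $h$ is nonnegative.

By $\mathsf{Norm}$, the point $\bar x:=x_*/(1+\alpha)^2$ satisfies
$\|\Dh\bar x\|_1\le R$ and $\|\Dh(x_*-\bar x)\|_1\le3\alpha R$. Since
$(\Ph\ip{\bx}{v}^2)^{1/2}\le\|\Dh v\|_1$ for all $v$, the triangle inequality in
$L^2(\Ph)$ gives
\[
\widehat F(\widehat x)\le\widehat F(\bar x)
\le\big(\widehat F(x_*)^{1/2}+3\alpha R\big)^2
\le\widehat F(x_*)+6\alpha\sigma R+9\alpha^2R^2,
\]
where we used $\widehat F(x_*)=\Ph\epsilon^2\le\sigma^2$. Expanding the square in
$\widehat F(\widehat x)$ and using $\mathsf{Grad}$, we get
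\begin{equation}\label{eq:basic}
\Ph\ip{\bx}{h}^2+G
=\widehat F(\widehat x)-\widehat F(x_*)+2(\Ph-\Pn)\epsilon\ip{\bx}{h}
\le20\alpha\sigma R+9\alpha^2R^2.
\end{equation}
On the other hand, \eqref{eq:L1L2} and $\mathsf{Abs}$ give
\begin{equation}\label{eq:quad}
\Pn\ip{\bx}{h}^2\le\kappa^2\big(\Ph|\ip{\bx}{h}|+7\alpha R\big)^2
\le2\kappa^2\big(\Ph\ip{\bx}{h}^2+49\alpha^2R^2\big).
\end{equation}
Since $G\le2\kappa^2G$, inequalities \eqref{eq:basic} and \eqref{eq:quad} yield
\[
f(\widehat x)-f(x_*)=\Pn\ip{\bx}{h}^2+G
\le\kappa^2\big(40\alpha\sigma R+116\alpha^2R^2\big).
\]
This implies \eqref{eq:opt}, because $C_0\ge1$. \qed

\subsection{Proofs of the probabilistic lemmas}\label{sub:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
Let $\xi_1',\dots,\xi_N'$ be an independent copy of the sample, with empirical
measure $\Ph'$, and let $\esp'$ denote integration over this copy only. Define
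\[
w_\ell:=\big[(\Ph+\Ph')g[\ell]^2\big]^{1/2},\quad
B:=\Big\{v:\sum_\ell w_\ell|v[\ell]|\le1\Big\},\quad
S:=\sup_{v\in B}\,(\Ph'-\Ph)\varphi(\ip gv)\ge0.
\]
If $w_\ell=0$, then $g[\ell]$ vanishes on both samples and that coordinate is
ignored. By homogeneity,
$(\Ph'-\Ph)\varphi(\ip gv)\le S\sum_\ell w_\ell|v[\ell]|$ for every $v\in\re^d$.
Applying $\esp'$ and the Cauchy--Schwarz inequality gives
\[
(\Pn-\Ph)\varphi(\ip gv)\le(\esp'S^2)^{1/2}
\sum_\ell\big[(\Pn+\Ph)g[\ell]^2\big]^{1/2}|v[\ell]|.
\]
Let $\Phi(z):=\exp(Nz_+^2/16)$, which is convex and nondecreasing. By Markov's
and Jensen's inequalities,
$\prob\{\esp'S^2>s^2\}\le e^{-Ns^2/16}\,\esp\Phi(S)$. So it suffices to show that
$\esp\Phi(S)\le\sqrt2\,d$.

Take i.i.d.\ uniform signs $\tau_1,\dots,\tau_N$, independent of both samples,
and exchange $\xi_k$ with $\xi_k'$ whenever $\tau_k=-1$. This changes neither the
joint law of the samples nor the set $B$. Hence $S$ has the law of
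\[
\sup_{v\in B}\frac1N\sum_k\tau_k
\big[\varphi(\ip{g(\xi_k')}{v})-\varphi(\ip{g(\xi_k)}{v})\big].
\]
This is at most the sum of two suprema, each distributed as
\[
U_\varphi:=\sup_{v\in B}\frac1N\sum_k\tau_k\,\varphi(\ip{g(\xi_k)}{v}).
\]
By convexity, $\esp\Phi(S)\le\esp\Phi(2U_\varphi)$.

We now drop the absolute values. For bounded functions $a,b$ on $B$, put
$M_\pm:=\sup_B(a\pm b)$. Then
\[
\sup_B(a+|b|)=\max\{M_+,M_-\},\qquad\sup_B(a-|b|)\le\min\{M_+,M_-\}.
\]
So the average over $\tau_k$ of $\Phi(2\sup_B(a+\tau_k|b|))$ is at most that of
$\Phi(2\sup_B(a+\tau_kb))$. Use this for $k=1,\dots,N$ in turn, with everything
but $\tau_k$ fixed, $b(v)=\ip{g(\xi_k)}{v}/N$ and $a$ the sum of the other terms.
We obtain $\esp\Phi(2U_\varphi)\le\esp\Phi(2U_{\mathrm{id}})$.

Finally, the definition of $B$ gives
\[
U_{\mathrm{id}}=\frac{\max_\ell|W_\ell|}{\sqrt N},\qquad
W_\ell:=\sum_k\tau_k\,\frac{g(\xi_k)[\ell]}{\sqrt N\,w_\ell}.
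\]
The squares of the coefficients in $W_\ell$ sum to at most $1$. Conditioning on
the samples and using $\cosh z\le e^{z^2/2}$, we get
$\esp e^{\theta W_\ell}\le e^{\theta^2/2}$ for all $\theta\in\re$. With $\gamma$
an independent standard Gaussian,
\[
\esp\Phi(2U_{\mathrm{id}})\le\sum_\ell\esp e^{W_\ell^2/4}
=\sum_\ell\esp e^{\gamma W_\ell/\sqrt2}\le d\,\esp e^{\gamma^2/4}=\sqrt2\,d.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
(a) Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have
$\Pn e^{-\lambda Z}\le\exp(-\lambda+K^2\lambda^2/2)$ for $\lambda>0$. Apply
Markov's inequality to $e^{-\lambda N\Ph Z}$ with $\lambda=\sqrt{2t/N}/K$.

(b) Let $T:=2K\sqrt N$. The probability that $Z(\xi_k)>T$ for some $k$ is at most
$N(K/T)^r\le N^{1-r/2}/8$. Put $a:=\sqrt{t/r}$ and $\lambda:=a/T$. From
$\ln a\le a-1\le a^2-a$ and the bound on $t$, we get
$ae^a\le e^{a^2}\le\sqrt N$, that is, $K\lambda e^{\lambda T}\le1/2$. Since
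$e^z\le1+z+z^2/2+z^3e^z$ for $z\ge0$,
\[
\Pn e^{\lambda(Z\wedge T)}
\le1+\lambda+\tfrac12K^2\lambda^2+K^3\lambda^3e^{\lambda T}
\le\exp(\lambda+K^2\lambda^2).
\]
By Markov's inequality, outside probability $e^{-t}$,
\[
\Ph(Z\wedge T)\le1+K^2\lambda+\frac t{N\lambda}\le1+3K\sqrt{rt/N}.\qedhere
\]
\end{proof}

\section*{Appendix}

We show that both corrections in Remark \ref{rem:compare} are necessary. Fix any
$q\ge9$ and take $C=3$.

\begin{proposition}\label{prop:C1}
There is no choice of $C_0=C_0(u,p)>0$ for which Theorem \ref{thm:main} holds
with a constant $C_1$ independent of $(u,p)$.
\end{proposition}

\begin{proof}
Suppose there were one. Take $d=2$, $\delta=1/4$, $R=2$ and $u=1/2$.

We first bound $C_0$. Given $p\le1/2$, choose $N$ satisfying \eqref{eq:N}. Let
$\bx$ be uniform on $\{-1,1\}^2$ and $y:=(1+\alpha)R\,\bx[1]$. Then \eqref{eq:sb}
and \eqref{eq:mom} hold, $\D$ and $\Dh$ are the identity,
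$x_*=(1+\alpha)Re_1$ and $\epsilon=0$. Every $x$ with $\|x\|_1\le R$ has
$f(x)-f(x_*)\ge\alpha^2R^2$. So \eqref{eq:opt} forces $C_0(1/2,p)^2\le C_1$ for
all $p\le1/2$.

Now let $N$ be large. Take a uniform sign $\tau$ and an independent event $A$ of
probability $1/N$, and set
\[
y:=1+\tau/N,\qquad\bx:=(1,\ y+N^{1/q}\mathbf 1_A).
\]
This law has four atoms, each of mass at least $p:=1/(2N)$. Considering the atom
where $|\ip{\bx}{v}|$ is largest gives \eqref{eq:sb}. Condition \eqref{eq:mom}
holds because $(\Pn|\bx[2]|^q)^{1/q}\le3$ and $\Pn\bx[2]\ge1$. Condition
\eqref{eq:N} holds for large $N$ because $C_0^2\le C_1$. Moreover,
$\Pn\epsilon^2=f(x_*)\le f(e_1)=N^{-2}$, so $\epsilon^2\le2/N$ on every atom. The
right side of \eqref{eq:opt} is therefore $O(1/N)$.

With probability tending to $1/e>\delta$, the sample misses $A$ and contains both
values of $\tau$. In that case $\|\Dh e_2\|_1\le R$ and $e_2$ is the only zero of
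$\widehat F$, so $\widehat x=e_2$. But $f(e_2)-f(x_*)\ge N^{2/q-1}-N^{-2}$, which
contradicts \eqref{eq:opt} for large $N$.
\end{proof}

\begin{proposition}\label{prop:L}
For $d=1$, Theorem \ref{thm:main} is false with $\ln(d/\delta)$ in place of $L$,
for any constants $C_0,C_1$ depending only on $C,q,u,p$.
\end{proposition}

\begin{proof}
Let $\bx^3$ be uniform on $\{1,3\}$, $y:=2\bx$, $R:=1$ and $N:=3$. Conditions
\eqref{eq:sb} and \eqref{eq:mom} hold with $u=p=1/2$. As $\delta\uparrow1$,
condition \eqref{eq:N} eventually holds, and both $\alpha$ and the right side of
\eqref{eq:opt} tend to $0$. Here $\widehat x=1/\Dh$ and $x_*=(1+\alpha)/\D$,
where $\D^3=2$ and $\Dh^3\in\{1,5/3,7/3,3\}$. For $\delta$ close to $1$,
\eqref{eq:feas} thus fails when $\Dh<\D$, and \eqref{eq:opt} fails when $\Dh>\D$.
The conclusion has probability $0<1-\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMN} Bartlett, P.L., Mendelson, S. and Neeman, J.: $\ell_1$-regularized
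linear regression: persistence and oracle inequalities. Probab. Theory Relat.
Fields 154, 193--224 (2012)

\bibitem{FN} Fuk, D.Kh. and Nagaev, S.V.: Probability inequalities for sums of
independent random variables. Theory Probab. Appl. 16, 643--660 (1971)

\bibitem{GM} van de Geer, S. and Muro, A.: On higher order isotropy conditions
and lower bounds for sparse quadratic forms. arXiv:1405.5995 (2014)

\bibitem{GR} Greenshtein, E. and Ritov, Y.: Persistence in high-dimensional
linear predictor selection and the virtue of overparametrization. Bernoulli 10,
971--988 (2004)

\bibitem{KM} Koltchinskii, V. and Mendelson, S.: Bounding the smallest singular
value of a random matrix without concentration. arXiv:1312.3580 (2013)

\bibitem{LM} Lecu\'e, G. and Mendelson, S.: Sparse recovery under weak moment
assumptions. J. Eur. Math. Soc. 19, 881--904 (2017)

\bibitem{LT} Ledoux, M. and Talagrand, M.: Probability in Banach Spaces. Springer
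(1991)

\bibitem{mendelson} Mendelson, S.: Learning without concentration. J. ACM 62(3),
Article 21 (2015)

\bibitem{oliveira} Oliveira, R.I.: The lower tail of random quadratic forms, with
applications to ordinary least squares and restricted eigenvalue properties.
arXiv:1312.2903 (2013)

\bibitem{OT1} Oliveira, R.I. and Thompson, P.: Sample average approximation with
heavier tails I: non-asymptotic bounds with weak assumptions and stochastic
constraints. Math. Program. 199, 1--48 (2023)

\bibitem{OT2} Oliveira, R.I. and Thompson, P.: Sample average approximation with
heavier tails II: localization in stochastic convex optimization and persistence
results for the Lasso. Math. Program. 199, 49--86 (2023). arXiv:1711.04734

\bibitem{panchenko} Panchenko, D.: Symmetrization approach to concentration
inequalities for empirical processes. Ann. Probab. 31, 2068--2081 (2003)

\bibitem{PV} Plan, Y. and Vershynin, R.: Dimension reduction by random hyperplane
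tessellations. Discrete Comput. Geom. 51, 438--461 (2014)

\bibitem{tibshirani} Tibshirani, R.: Regression shrinkage and selection via the
Lasso. J. Roy. Statist. Soc. Ser. B 58, 267--288 (1996)

\bibitem{VO} Voltarelli, L. and Oliveira, R.I.: Debiasing the Lasso under weaker
tail assumptions. arXiv:2608.04800 (2026)

\end{thebibliography}
\end{document}
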